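# ON THE APPROXIMATION OF THE INTEGRAL OF AN ANALYTIC FUNCTION FROM A RANDOM SAMPLE

Claude

*Autonomous unpublished manuscript*

A function is observed at $n$ independent points, with law $\mu$, of a body $K\subset\mathbb R^d$. It is holomorphic, with norm at most 1, in a bounded convex neighbourhood $\Omega\subset\mathbb C^d$ of $K$ that is symmetric under conjugation. We assume that the complex Monge–Ampère equation $(dd^cv)^d=\mu$ has a continuous solution vanishing on $\partial\Omega$, which is true for every bounded density. Then the smallest worst-case error for the integral over $K$ is almost surely $\exp\{-(\gamma+o(1))(d!\,n)^{1/d}\}$, where $\gamma=-\max_Kv$. For $d\ge2$ the minimax root mean square error has the same exponent. For convex $K$ we find a best sampling law, and also the critical number of nodes per coefficient above which polynomial least squares is subexponentially stable.

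**Key words:** Numerical Integration, Random Nodes, Analytic Functions, Monge–Ampère Equation, Fekete Points.

**AMS subject classifications:** 65D32, 60F15, 62C20, 32W20.

## 1. Introduction and Main Results

Let $K$ be the closure of a bounded, non-empty open subset of $\mathbb R^d$, and let $X_1,X_2,\ldots$ be independent random points with common law $\mu$ on $K$. The problem is to estimate

$$I(f):=\int_Kf(x)\,dx$$

from the pairs $(X_i,f(X_i))$, $i\le n$.

For uniform nodes on $[0,1]$, Einmahl and van Zuijlen [8] obtained errors of order $n^{-2}$ with the trapezoidal rule and $n^{-7/2}$ with Simpson's rule. They also discussed the best choice of $\mu$ and the loss relative to deterministic nodes, and they left formulas of higher order aside. Here the order of the formula grows with $n$ and the integrand is analytic. The law $\mu$ then affects the rate itself, and we determine how.

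Let $\Omega\subset\mathbb C^d$ be a bounded domain that contains $K$ and is invariant under $z\mapsto\bar z$. We assume that $\Omega=\{\varphi<0\}$ for some continuous plurisubharmonic (psh) function $\varphi$ on $\mathbb C^d$. Every bounded convex domain has such a representation. Write $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega)$, and put

$$F:=\{f\text{ holomorphic in }\Omega:\ \|f\|_\Omega\le1\}.$$

Let $f_n$ be the holomorphic function of least norm that agrees with $f$ at $X_1,\ldots,X_n$ (cf. Larkin [14]). Our first estimator is

$$I_n(f):=I(f_n)=\sum_{i=1}^nw_if(X_i).$$

Its weights are computed from the nodes, without knowledge of $\mu$. Since $f-f_n$ is the orthogonal projection of $f$ on the functions vanishing at the nodes,

$$R_n:=\sup_{f\in F}|I_n(f)-I(f)|=\sup\{|I(f)|:\ f\in F,\ f(X_1)=\cdots=f(X_n)=0\}.\tag{1}$$

No estimator has a smaller worst-case error, because in the last supremum $f$ and $-f$ produce the same data. We also consider the statistical minimax error

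$$e_n:=\inf_{\hat I}\ \sup_{f\in F}\big(\mathbb E|\hat I-I(f)|^2\big)^{1/2},$$

where $\hat I$ ranges over all measurable functions of the data.

Let $\mathrm{MA}(v)=(dd^cv)^d$ be the complex Monge–Ampère operator, with $dd^c=\frac i\pi\partial\bar\partial$. For $d=1$ it is the Laplacian divided by $2\pi$. Our condition on $\mu$ is that there is a function $v$, continuous on $\overline\Omega$ and psh in $\Omega$, such that

$$\mathrm{MA}(v)=\mu\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega.\tag{2}$$

Such a $v$ is unique, and it is negative in $\Omega$. It exists whenever $\mu$ has a bounded density (Lemma 5).

**Theorem 1:** *Assume (2) and put $\gamma:=-\max_Kv$. For every $\eta>0$ there is a $c>0$ such that, for large $n$,*

$$\mathbb P\left(\left|\frac{\log R_n}{(d!\,n)^{1/d}}+\gamma\right|>\eta\right)\le e^{-cn}.\tag{3}$$

*In particular, $R_n=\exp\{-(\gamma+o(1))(d!\,n)^{1/d}\}$ almost surely. The same holds with $R_n$ replaced by $\sup_{f\in F}\max_K|f-f_n|$. If $d\ge2$, then also*

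$$\frac{\log e_n}{(d!\,n)^{1/d}}\to-\gamma,\quad\text{as }n\to\infty.\tag{4}$$

Our second estimator is a direct descendant of Simpson's rule. Let $\mathcal P_k$ be the space of polynomials of total degree at most $k$, and let $m=\binom{k+d}d$ be its dimension. We fit an element of $\mathcal P_k$ to the data by least squares and integrate it. The stability of the fit is measured by

$$L_{k,n}:=\sup\Big\{\max_K|p|:\ p\in\mathcal P_k,\ \max_{i\le n}|p(X_i)|\le1\Big\}.$$

If $L_{k,n}<\infty$, the rule is exact on $\mathcal P_k$, and the absolute values of its weights sum to at most $\mathrm{vol}(K)\sqrt n\,L_{k,n}$. Hence, if $L_{k,n}=e^{o(k)}$ and $n=O(m)$, the rule converges for every $f$ at least at the geometric rate of best uniform polynomial approximation.

Let $\mathcal L$ be the class of psh functions $w\not\equiv-\infty$ on $\mathbb C^d$ for which $w-\log^+|z|$ is bounded above. Put $V_K:=\sup\{w\in\mathcal L:\ w\le0\text{ on }K\}$. This function is continuous if, for instance, $K$ is convex. The probability measure $\mu_K:=\mathrm{MA}(V_K)$ is the equilibrium measure of $K$. For a cube it is the product of arcsine laws.

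**Theorem 2:** *Let $V_K$ be continuous, let $\mu$ be any probability measure on $K$, and put*

$$\lambda^*:=\inf\{t:\ \mu_K\le t\mu\}\in[1,\infty].$$

*Let $k\to\infty$ and $n=n_k$ with $n/m\to\lambda\in(0,\infty)$. Then, almost surely,*

$$k^{-1}\log L_{k,n}\to0\quad\text{if }\lambda>\lambda^*,\qquad\quad\liminf k^{-1}\log L_{k,n}>0\quad\text{if }\lambda<\lambda^*.$$

Thus $(1+\varepsilon)m$ independent nodes from $\mu_K$ suffice in every dimension. For uniform nodes in a cube, no fixed multiple of $m$ does.

**Remark 1:** Theorem 1 identifies a best sampling law. Let $K$ be convex, and let $\omega$ be the largest negative psh function on $\Omega$ with $\omega\le-1$ on $K$. It is continuous and vanishes on $\partial\Omega$. The measure $\mathrm{MA}(\omega)$ is carried by $K$, and its mass is the capacity $\mathrm{Cap}(K,\Omega)$; see Klimek [12]. Since $v\le\gamma\omega$, the comparison principle gives $\gamma^d\,\mathrm{Cap}(K,\Omega)\le1$. Therefore

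$$\gamma\le\mathrm{Cap}(K,\Omega)^{-1/d},$$

with equality for $\mu=\mathrm{MA}(\omega)/\mathrm{Cap}(K,\Omega)$. The resulting exponent is the one that Zakharyuta and Nivoche found for the Kolmogorov widths of classes of holomorphic functions; see [17].

**Remark 2:** For a comparison with deterministic nodes, let $K=[-1,1]^d$, and let $\Omega=\{V_K<\log\rho\}$ be the product of the Bernstein ellipses with parameter $\rho>1$. The product arcsine law is optimal, with $v=V_K-\log\rho$, so that almost surely

$$R_n=\rho^{-((d!)^{1/d}+o(1))\,n^{1/d}}.$$

On the product Gauss grid with $n=j^d$ nodes, the smallest worst-case error is $\rho^{-(2+o(1))n^{1/d}}$. The Gauss weights attain this. The square of the $j$th Legendre polynomial in $z_1$ shows that no weights do better.

So for $d=1$ random nodes lose exactly a factor 2 in the exponent. For $d\ge4$ we have $d!>2^d$, and *the random sample is exponentially better than the product Gauss rule*. The two sets of nodes have the same limiting distribution, so neither half of (3) follows from equidistribution alone.

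**Remark 3:** For finite smoothness, Krieg, Novak and Sonnleitner [13] determined the optimal orders of convergence with independent nodes. The general results on exact rules and least squares with independent nodes use of order $m\log m$ points; see Cohen and Migliorati [6] and Neumayer, Schäfer and Ullrich [15]. They give stronger stability than Theorem 2, but for analytic functions they lead only to bounds of the form $\exp\{-c(n/\log n)^{1/d}\}$. Dolbeault and Chkifa [7] need only $(1+\varepsilon)m$ points, but these are selected and dependent.

For $d=1$, the upper bound in Theorem 1 and the threshold in Theorem 2 belong to classical potential theory (Walsh [20], Rakhmanov [18]). Those arguments factor a function through its zeros, which is impossible for $d\ge2$.

Our main tool is the theorem of Berman, Boucksom and Witt Nyström [4] on Fekete points. Lemma 2 below is a case of the convergence of mean energies, a problem raised by Berman [3]. He used a sub-mean-value inequality on configuration space in [2]. The counting argument in Lemma 3 is the sample compression argument of Littlestone and Warmuth; see [9]. The second half of Theorem 2 follows an argument of Bos et al. [5].

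**Remark 4:** We do not estimate the $o(1)$ terms. We also do not treat $\lambda=\lambda^*$, which includes interpolation at exactly $m$ nodes from $\mu_K$. For $d=1$ we prove only the lower bound in (4).

## 2. Proofs

Call $u$ a *potential* if it is continuous and psh on $\mathbb C^d$, if $u-\log^+|z|$ is bounded, and if $\nu:=\mathrm{MA}(u)$ has compact support. Then $\nu$ is a probability measure, and all $w\in\mathcal L$ are $\nu$-integrable. We use the following known facts. For (A), (B) and integration by parts, see Guedj and Zeriahi [10].

**(A)** *Compactness.* Let $B$ be a ball. Every $w\in\mathcal L$ satisfies $w\le\sup_Bw+\log^+|z|+C_B$. A sequence in $\mathcal L$ with $\sup_Bw_j$ bounded has a subsequence converging in $L^1_{\rm loc}$ to some $w\in\mathcal L$. Along it, $\limsup\max_E(w_j-u)\le\max_E(w-u)$ for compact $E$ and continuous $u$ (Hartogs' lemma).

**(B)** *Comparison.* Let $w_1,w_2$ be psh in a bounded open set $G$ and continuous on $\overline G$. If $\mathrm{MA}(w_1)\ge\mathrm{MA}(w_2)$, and $w_1\le w_2$ on $\partial G$, then $w_1\le w_2$. If $w_1\le w_2$ with equality on $\partial G$, then $\mathrm{MA}(w_1)(G)\ge\mathrm{MA}(w_2)(G)$.

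In (C)–(E), $u$ is a potential and $E$ is a compact set containing $\operatorname{supp}\nu$.

**(C)** *Domination* ([1], Lemma 6.5). If $w\in\mathcal L$ and $w\le u$ holds $\nu$-almost everywhere, then $w\le u$ everywhere. In particular, $\sup_{\mathbb C^d}(w-u)=\max_E(w-u)$ for all $w\in\mathcal L$, so $u$ is the weighted extremal function of $E$ with weight $u$.

**(D)** *Fekete points* ([4], Theorems A and C). Let $\mathrm{VDM}$ be the Vandermonde determinant of $\mathcal P_k$. For each $k$, take $z_1,\ldots,z_m\in E$ that maximize $|\mathrm{VDM}(z_1,\ldots,z_m)|\prod_ie^{-ku(z_i)}$ up to a factor $e^{o(km)}$. Then their empirical measures converge weakly to $\nu$.

**(E)** *Siciak's theorem* [19]. For $x\in\mathbb C^d$, $\eta>0$ and large $k$, there is an $s\in\mathcal P_k$ with $|s|\le e^{ku}$ and $|s(x)|\ge e^{k(u(x)-\eta)}$.

**(F)** *Hörmander's estimate* ([11], Theorem 4.4.2). Let $\Phi$ be psh on $\mathbb C^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$. Then $\bar\partial h=g$ has a solution with $\int|h|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}$.

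In Lemmas 1–4 we fix a potential $u$, a closed ball $E\supset\Omega\cup\operatorname{supp}\nu$, and independent points $Y_1,Y_2,\ldots$ with law $\nu$. An event holds *with overwhelming probability* if, for some $c>0$ and all large $k$, it fails with probability at most $e^{-cm}$.

Let $\beta_{x,r}$ be the uniform law on the complex ball $B(x,r)$, and put $\nu_r:=\int\beta_{x,r}\,d\nu(x)$. For probability measures $\alpha,\beta$ that integrate all functions in $\mathcal L$, write

$$D(\alpha,\beta):=\sup_{w\in\mathcal L}\Big|\int w\,d(\alpha-\beta)\Big|.$$

**Lemma 1:** *(a) $D(\nu,\nu_r)\to0$ as $r\to0$.*

*(b) For every $\eta>0$ there is a $\theta>0$ such that $w\in\mathcal L$ and $\nu(w>u)\le\theta$ imply $w\le u+\eta$ on $\mathbb C^d$.*

**Proof:** (a) Put $u^h=u(\cdot-h)$. Then $\nu^h:=\mathrm{MA}(u^h)$ is the translate of $\nu$ by $h$. Apply (C) to $u$ and to $u^h$. Since $u$ is continuous, this gives $\sup|u^h-u|\to0$ as $h\to0$.

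Let $\psi=\frac12\log(1+|z|^2)$, and suppose first that $w-\psi$ is bounded. Integration by parts on projective space gives

$$\int(w-\psi)\,d(\nu^h-\nu)=\sum_{j=0}^{d-1}\int(u^h-u)\,(dd^cw-dd^c\psi)\wedge(dd^cu^h)^j\wedge(dd^cu)^{d-1-j}.$$

Each term on the right is the difference of two integrals of $u^h-u$ against probability measures. Hence

$$\Big|\int w\,d(\nu^h-\nu)\Big|\le2d\sup|u^h-u|+|h|.$$

This extends to all $w\in\mathcal L$, by applying it to $\max(w,\psi-t)$ and letting $t\to\infty$. Averaging over $|h|\le r$ proves (a).

(b) If (b) fails, then after subtracting constants we find $w_j\in\mathcal L$ with

$$\max_E(w_j-u)=0,\qquad\nu(w_j>u-\eta)\to0.$$

By (A), we may assume that $w_j\to w$ in $L^1_{\rm loc}$. The averages of $w_j$ over balls of radius $r$ converge locally uniformly to those of $w$. A psh function lies below its ball averages, so

$$\limsup_j\int|w_j-w|\,d\nu\le2D(\nu,\nu_r).$$

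By (a), $w_j\to w$ in $L^1(\nu)$. Thus $w\le u-\eta$ holds $\nu$-almost everywhere, and by (C) everywhere. This contradicts Hartogs' lemma. $\square$

For $p\in\mathcal P_k$, write $|p|_k:=|p|e^{-ku}$. Let $z_1,\ldots,z_m$ be an exact maximizer in (D). Define $\ell_j\in\mathcal P_k$ by $\ell_j(z_i)e^{-ku(z_i)}=\delta_{ij}$. By maximality, $|\ell_j|_k\le1$ on $E$, and by (C) this holds everywhere.

We give $\mathcal P_k$ the Hilbert norm $\|\cdot\|$ in which the $\ell_j$ are orthonormal. Then

$$m^{-1/2}\|p\|\le\sup|p|_k\le m^{1/2}\|p\|.\tag{5}$$

Consider the random linear map

$$M:\mathcal P_k\to\mathbb C^m,\qquad Mp=\big(p(Y_i)e^{-ku(Y_i)}\big)_{i\le m}.$$

The entries of its matrix have modulus at most 1, so $\|M\|\le m$. The next lemma is the central step. It says that independent points are asymptotically Fekete points.

**Lemma 2:** *We have $\mathbb E\log|\det M|\ge-o(km)$. Moreover, for all $\eta,\delta>0$, with overwhelming probability at most $\delta m$ singular values of $M$ are smaller than $e^{-\eta k}$.*

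**Proof:** Put $\Delta(x_1,\ldots,x_m)=k^{-1}\log|\det(\ell_j(x_i))|$. This function is symmetric and locally bounded above. In each variable it belongs to $\mathcal L$ or is identically $-\infty$. Fix $r>0$. The sub-mean-value inequality, applied in each variable, gives

$$\int\Delta\ d\Big(\bigotimes_i\beta_{z_i,r}\Big)\ge\Delta(z_1,\ldots,z_m)=\sum_iu(z_i)=m\int u\,d\nu+o(m),\tag{6}$$

where the last step uses (D).

By Fubini's theorem, replacing one factor $\alpha$ of a product measure by $\beta$ changes a finite integral of $\Delta$ by at most $D(\alpha,\beta)$. We use this twice.

First, the empirical measures of the $z_i$ and of $Y_1,\ldots,Y_m$ both tend to $\nu$, so their Kantorovich distance tends to 0 in mean. That is, there are random permutations $\pi$ with

$$\mathbb E\sum_{i\le m}|Y_i-z_{\pi(i)}|=o(m).$$

By (A), the functions $w\in\mathcal L$ with $\max_Ew=0$ are uniformly integrable on each ball. Therefore $D(\beta_{x,r},\beta_{y,r})$ is bounded for $x,y\in E$, and it tends to 0 uniformly as $|x-y|\to0$. Given the $Y_i$, replace $\beta_{z_{\pi(i)},r}$ by $\beta_{Y_i,r}$ in (6), for each $i$. Taking expectations, we obtain

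$$\int\Delta\,d\nu_r^{\otimes m}\ge m\int u\,d\nu-o(m).$$

Second, replace each factor $\nu_r$ by $\nu$. This gives

$$k^{-1}\mathbb E\log|\det M|=\int\Delta\,d\nu^{\otimes m}-m\int u\,d\nu\ge-mD(\nu,\nu_r)-o(m).$$

The first assertion now follows from Lemma 1(a).

Let $Q$ be the number of singular values below $e^{-\eta k}$. Then $\log|\det M|\le m\log m-\eta kQ$, so $\mathbb EQ=o(m)$. By interlacing, changing one $Y_i$ changes $Q$ by at most 1. The bounded differences inequality completes the proof. $\square$

A small proportion of additional points takes care of the remaining small singular values.

**Lemma 3:** *Let $\varepsilon,\eta>0$. With overwhelming probability,*

$$\sup_{\mathbb C^d}|p|_k\le e^{\eta k}\max_{i\le(1+\varepsilon)m}|p|_k(Y_i)\quad\text{for all }p\in\mathcal P_k.$$

**Proof:** Take $\theta\in(0,1)$ from Lemma 1(b), and let $0<\delta<\varepsilon/2$. Condition on $Y_1,\ldots,Y_m$. Let $H$ be the span of the right singular vectors of $M$ with singular values below $e^{-\eta k}$. By Lemma 2, we may assume that $\dim H\le\delta m$.

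Call the next $t=\lfloor\varepsilon m\rfloor$ points *spare*. For a set $B$ of spare indices, define

$$S_B:=\Big\{z:\ |q|_k(z)\le\sum_{i\in B}|q|_k(Y_i)\ \text{ for all }q\in H\Big\}.$$

There is a $B$ with $|B|\le\delta m$ such that $S_B$ contains all spare points. To see this, consider the functionals $q\mapsto q(Y_i)e^{-ku(Y_i)}$ on $H$, for spare $i$. Among them, choose a basis of their span whose determinant has largest modulus. By Cramer's rule, all the others have coefficients of modulus at most 1 in this basis.

For a fixed $B$, the set $S_B$ is independent of the spare points with indices outside $B$. Hence the probability that some $S_B$, with $|B|\le\delta m$ and $\nu(S_B)<1-\theta$, contains all spare points is at most

$$\sum_{j\le\delta m}\binom tj(1-\theta)^{t-j}\le(e\varepsilon/\delta)^{\delta m}(1-\theta)^{t-\delta m}.$$

For small $\delta$ this is exponentially small in $m$. So with overwhelming probability there is a $B$ with $|B|\le m$ and $\nu(S_B)\ge1-\theta$.

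Now suppose that $|p|_k(Y_i)\le1$ for all $i\le m+t$. Write $p=q+q'$ with $q\in H$ and $q'\perp H$. Then $\|q'\|\le e^{\eta k}\|Mp\|\le e^{\eta k}\sqrt m$, so $|q'|_k\le me^{\eta k}$ everywhere, by (5). It follows that

$$|p|_k\le m(1+me^{\eta k})+me^{\eta k}\le3m^2e^{\eta k}\quad\text{on }S_B.$$

Lemma 1(b) gives $|p|_k\le3m^2e^{2\eta k}$ everywhere. As $\eta$ is arbitrary, the lemma follows. $\square$

For the lower bound we need a function that vanishes at the nodes and has a large *integral*. A large maximum is not enough, since the integral may be small through cancellation, as it is for Gauss nodes. The exchangeability of the sample will exclude this.

**Lemma 4:** *Suppose that $u(\bar z)=u(z)$ and that $u\le0$ on $\Omega$. Let $\varepsilon\in(0,1)$ and $\eta>0$. With overwhelming probability there is an $f\in F\cap\mathcal P_{2k}$ such that*

$$f(Y_i)=0\ \text{ for }i\le(1-\varepsilon)m,\qquad|I(f)|\ge\exp\{k(\max_Ku-\eta)\}.$$

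**Proof:** Choose a point $x_0$ in the interior of $K$, relative to $\mathbb R^d$, with $u(x_0)\ge\max_Ku-\eta$. Expansion in Legendre polynomials on a real cube in $K$ centred at $x_0$ shows that, for some $r>0$ and all large $k$,

$$\sup_{B(x_0,r)}|p|^2\le e^{\eta k}\int_K|p|^2dx,\qquad p\in\mathcal P_k.\tag{7}$$

Let $l=\lfloor\tau k\rfloor$, where $\tau\in(0,1)$ will be chosen small. Give $\mathcal P_l$ the norm $\|\cdot\|_\Omega$, and define a linear map $T$ from $\mathcal P_k$ to the dual of $\mathcal P_l$ by

$$(Tp)(q)=I(pq).$$

We first show that $T$ is large on a subspace of dimension proportional to $m$. Below, $C$ denotes constants that do not depend on $k$ or $\tau$. By (A), every $q\in\mathcal P_l$ satisfies

$$|q|\le C^l\|q\|_\Omega\,e^{lu},\qquad\exp\int\log|q|\,d\beta_{x_0,r}\ge C^{-l}\|q\|_\Omega.\tag{8}$$

Take $s$ from (E), for the point $x_0$ and the degree $\lfloor(k-l)/2\rfloor$. As $u(x_0)\le0$, we have $|s(x_0)|^2\ge e^{k(u(x_0)-\eta)}$. Write $s^*(z)=\overline{s(\bar z)}$, and consider $p=ss^*q$ with $q\in\mathcal P_l$. By (5), (8) and the symmetry of $u$,

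$$\|p\|\le\sqrt m\,C^l\|q\|_\Omega.$$

By (7), (8) and the sub-mean-value inequality for $\log|s|$,

$$I(pq^*)=\int_K|sq|^2dx\ge e^{-\eta k}\exp\int\log|sq|^2\,d\beta_{x_0,r}\ge C^{-l}e^{k(u(x_0)-2\eta)}\|q\|_\Omega^2.$$

Also $\|q^*\|_\Omega=\|q\|_\Omega$. So, for small $\tau$ and large $k$,

$$\|Tp\|\ge\sigma\|p\|,\qquad\sigma:=e^{k(u(x_0)-3\eta)},\tag{9}$$

on the subspace $ss^*\mathcal P_l$. Its dimension is at least $\kappa m$, for a constant $\kappa>0$.

For a subspace $W\subset\mathcal P_k$, let $Z(W)$ be the number of singular values of $T|_W$ that are at least $\sigma e^{-2\eta k}$. Fix an integer $J>2/\varepsilon$, and split $\{1,\ldots,m\}$ into $J$ groups of nearly equal size. Let $W_j$ consist of the polynomials in $\mathcal P_k$ that vanish at all $Y_i$, $i\le m$, with $i$ outside group $j$. We claim that on the event of Lemma 2, with $\delta=\kappa/(2J)$,

$$\max_jZ(W_j)\ge\delta m.\tag{10}$$

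Suppose not. Let $G\subset\mathbb C^m$ be the span of the left singular vectors of $M$ with singular values at least $e^{-\eta k}$. It has codimension at most $\delta m$. On $G$ the map $M$ has a right inverse $M^+$ of norm at most $e^{\eta k}$. Let $G_j$ consist of the vectors in $G$ that are supported in group $j$. Then $M^+G_j\subset W_j$. So $M^+G_j$ has a subspace $H_j$, of codimension less than $\delta m$, on which $T$ has norm at most $\sigma e^{-2\eta k}$.

The sum of the $H_j$ is direct, and its dimension exceeds $m-2J\delta m=m-\kappa m$. It therefore contains a non-zero $p=\sum_jp_j$ that satisfies (9). The vectors $Mp_j$ have disjoint supports, so

$$\|p_j\|\le e^{\eta k}\|Mp_j\|\le e^{\eta k}\|Mp\|\le me^{\eta k}\|p\|.$$

Hence $\|Tp\|\le Jme^{-\eta k}\sigma\|p\|$. For large $k$ this contradicts (9), which proves (10).

Let $W$ consist of the polynomials in $\mathcal P_k$ that vanish at the $Y_i$ with $i\le(1-\varepsilon)m$. Each $W_j$ is defined by at least as many points as $W$. By exchangeability, $\mathbb EZ(W)\ge\mathbb EZ(W_j)$ for every $j$. Thus (10) gives $\mathbb EZ(W)\ge\delta m/(2J)$ for large $k$. Changing one $Y_i$ changes $Z(W)$ by at most 1. By the bounded differences inequality, $Z(W)\ge1$ with overwhelming probability.

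In that case there are $p\in W$ and $q\in\mathcal P_l$ with $\|p\|=\|q\|_\Omega=1$ and $|I(pq)|\ge\sigma e^{-2\eta k}$. By (5), $|p|\le\sqrt m$ on $\Omega$. So $f=pq/\sqrt m$ belongs to $F$, and $|I(f)|\ge\exp\{k(\max_Ku-7\eta)\}$ for large $k$. As $\eta$ is arbitrary, the proof is complete. $\square$

**Proof of Theorem 1:** We first extend $v$ to a potential. Replacing $\varphi(z)$ by $\max(\varphi(z),\varphi(\bar z))$, we may assume that $\varphi$ is symmetric. Let $\overline\Omega\subset B(0,b)$, and take $c_0>0$ with $c_0\varphi<\log2$ on $\{|z|=2b\}$. Replace $\varphi$ by $\max(c_0\varphi,\log(|z|/b))$ for $|z|\le2b$, and by $\log(|z|/b)$ elsewhere. The new $\varphi$ is continuous, symmetric and psh, and still $\Omega=\{\varphi<0\}$.

Choose $a>0$ so large that $a\varphi\le v$ on $K$. Since $\mathrm{MA}(v)=0$ on $\Omega\setminus K$, (B) gives $a\varphi\le v$ on $\Omega$. Define

$$u:=v/a\ \text{ on }\Omega,\qquad u:=\varphi\ \text{ on }\mathbb C^d\setminus\Omega.$$

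This function is continuous. It is psh, because $u\ge\varphi$ with equality outside $\Omega$. It is symmetric, because $v$ is unique. Hence $u$ is a potential that satisfies the conditions of Lemma 4. Moreover, $\max_Ku=-\gamma/a$, and $\nu=a^{-d}\mu$ on $\Omega$.

We may therefore take $X_1,X_2,\ldots$ to be the successive $Y_i$ that fall in $\Omega$. The other $Y_i$ serve only in the proof. Put $N=(d!\,n)^{1/d}$, and let $\eta\in(0,1)$. If $k\sim taN$, then $a^{-d}m\sim t^dn$.

*Upper bound.* Take $k=\lfloor(1-\eta)aN\rfloor$ and $\varepsilon>0$ with $(1+\varepsilon)(1-\eta)^d<1$. With overwhelming probability the inequality of Lemma 3 holds, and at most $n$ of the $Y_i$ with $i\le(1+\varepsilon)m$ fall in $\Omega$. On this event, let $f\in F$ vanish at $X_1,\ldots,X_n$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to 1 near $K\cup\{u\le-\eta\}$. Apply (F) with $g=f\bar\partial\chi$ and $\Phi=2(k-2)u$. We obtain $h$ with

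$$\bar\partial h=\bar\partial(\chi f),\qquad\int|h|^2e^{-2ku}\le Ce^{2\eta k},$$

where $C$ does not depend on $f$ or $k$. The function $p=\chi f-h$ is entire, and $\int|p|^2e^{-2ku}<\infty$. Hence $p\in\mathcal P_k$.

Now $h$ is holomorphic in a fixed neighbourhood of the compact set $K\cup\operatorname{supp}\nu$, since $\chi$ is locally constant there. The sub-mean-value inequality, on balls where $u$ oscillates by at most $\eta$, gives

$$|h|\le Ce^{k(u+2\eta)}\quad\text{on }K\cup\operatorname{supp}\nu.$$

At each $Y_i$ with $i\le(1+\varepsilon)m$, either $f$ or $\chi$ vanishes. So $|p|_k(Y_i)\le Ce^{2\eta k}$, and Lemma 3 yields $|p|_k\le Ce^{3\eta k}$ everywhere. On $K$ we have $f=p+h$. Therefore

$$\max_K|f|\le C\exp\{k(-\gamma/a+3\eta)\}.\tag{11}$$

*Lower bound.* Take $k=\lceil(1+\eta)aN\rceil$ and $\varepsilon>0$ with $(1-\varepsilon)(1+\eta)^d>1$. With overwhelming probability, $X_1,\ldots,X_n$ are among the $Y_i$ with $i\le(1-\varepsilon)m$. By Lemma 4, with overwhelming probability there is then an $f_0\in F\cap\mathcal P_{2k}$ that vanishes at these nodes and satisfies

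$$|I(f_0)|\ge\exp\{k(-\gamma/a-\eta)\}.\tag{12}$$

The number $a$ is fixed, $\eta$ is arbitrary, and $m$ is of order $n$. Also $|I(f)|\le\mathrm{vol}(K)\max_K|f|$. So (1), (11) and (12) prove (3), as well as its analogue for the uniform error.

*The minimax error.* The variables $R_n$ are uniformly bounded, so by (3)

$$e_n^2\le\mathbb ER_n^2\le e^{-2(\gamma-\eta)N}+Ce^{-cn}.$$

For $d\ge2$ we have $N=o(n)$, and the last term is negligible.

For the converse, let $k$ be as in (12). Let $f$ be uniformly distributed on the unit sphere of $(\mathcal P_{2k},\|\cdot\|_\Omega)$, independently of the nodes. Condition on nodes for which $f_0$ exists, and put $f_1=f_0/\|f_0\|_\Omega$. The reflection $f\mapsto f-2\langle f,f_1\rangle f_1$ preserves both the law of $f$ and the data. It changes $I(f)$ by $-2\langle f,f_1\rangle I(f_1)$. So the conditional mean square error of any estimator is at least

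$$|I(f_1)|^2\,\mathbb E|\langle f,f_1\rangle|^2\ge\frac{|I(f_0)|^2}{\dim\mathcal P_{2k}}.$$

Since $\dim\mathcal P_{2k}=O(n)$, (12) gives the lower bound in (4), for every $d$. $\square$

**Proof of Theorem 2:** The function $u=V_K$ is a potential that vanishes on $K$, and $\nu=\mu_K$.

Let $\lambda>\lambda^*$. Then $\mu$ is a mixture in which $\mu_K$ has weight $1/\lambda^*$. Take $\varepsilon>0$ with $1+\varepsilon<\lambda/\lambda^*$. With overwhelming probability, at least $(1+\varepsilon)m$ of the first $n$ nodes come from this component. As $L_{k,n}\ge1$, Lemma 3 and the Borel–Cantelli lemma give $k^{-1}\log L_{k,n}\to0$ almost surely.

For the second assertion, fix a realization for which the empirical measures of the $X_i$ converge to $\mu$. Suppose that $\log L_{k,n}=o(k)$ along a subsequence. Choose $m$ of the $n$ nodes so as to maximize $|\mathrm{VDM}|$. Their Lagrange polynomials are bounded by 1 at all nodes, and hence by $L_{k,n}$ on $K$. So the maximum of $|\mathrm{VDM}|$ over $K^m$ exceeds its value at the chosen nodes by a factor of at most $m!\,L_{k,n}^m=e^{o(km)}$.

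By (D), the empirical measures of the chosen nodes converge to $\mu_K$ along the subsequence. They are bounded by $n/m$ times the empirical measures of all $n$ nodes. Thus $\mu_K\le\lambda\mu$, that is, $\lambda\ge\lambda^*$. $\square$

It remains to verify condition (2) for bounded densities.

**Lemma 5:** *If $\mu$ has a bounded density with respect to Lebesgue measure on $K$, then (2) has a continuous psh solution.*

**Proof:** We use a theorem of Nguyen [16]. Let $G$ be a smooth, bounded, strictly pseudoconvex domain. Let $w$ be psh in $G$ and Hölder continuous on $\overline G$, with zero boundary values and finite Monge–Ampère mass. Then every $\mu\le\mathrm{MA}(w)$ is the Monge–Ampère measure of a Hölder continuous psh function with zero boundary values.

This applies to our $\mu$ on every such $G\supset K$. Indeed, let $V$ be the extremal function of a real cube containing $K$. It is Hölder continuous, and $\mathrm{MA}(V)$ is a product of arcsine laws, so $\mu\le\mathrm{MA}(C_1V)$ for large $C_1$. Take $w=\max(C_1V-C_2,\,C_3\varphi_G)$, where $\varphi_G$ is a smooth psh defining function of $G$. For large $C_2$, and then large $C_3$, the function $w$ vanishes on $\partial G$ and equals $C_1V-C_2$ near $K$.

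Exhaust $\Omega$ by increasing domains $G_j\supset K$ of this kind, and let $v_j$ be the corresponding solutions. By (B), each $v_j$ lies above the solution for a ball containing $\Omega$. Hence $v_j\ge a\varphi$ on $K$, for some $a$ independent of $j$, and by (B) this holds on $G_j$. For $i>j$, (B) now gives

$$0\le v_j-v_i\le a\max_{\partial G_j}|\varphi|\quad\text{on }G_j.$$

The right-hand side tends to 0 as $j\to\infty$. So the $v_j$, extended by 0, converge uniformly on $\overline\Omega$. The operator $\mathrm{MA}$ is continuous under locally uniform convergence, and therefore the limit solves (2). $\square$
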